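\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{On Convergence without Monotonicity for Switched Nonlinear Systems with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study switched time-delay systems with positive coupling and a diagonal nonlinearity in the critical case, where equilibria are not isolated, and show that convergence does not require the nonlinearity to be monotone. The main result concerns finite, diffusively coupled networks with bounded time-varying weights and delays, under the uniform connectivity condition of the linear theory. For locally Lipschitz nonlinearities of any shape, the outputs of every bounded solution tend to a common limit. For continuous nonlinearities and constant delays, we use Lyapunov-Krasovskii functionals to prove that bounded solutions themselves converge, provided that the subsystems are irreducible and share a conservation law and a positive null vector. For nonswitched positive systems, we deduce that a non-strict linear inequality is necessary and sufficient for all nonnegative solutions to converge for all sector nonlinearities. A class of neutral systems and, under a step-size condition, discrete-time networks are also treated.
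\end{abstract}

\bigskip

\section{Introduction}
\label{sec:Intro}
Linear Lyapunov functions and Lyapunov-Krasovskii (L-K) functionals yield stability conditions for positive systems that hold for a whole class of nonlinearities, monotone or not. These conditions are strict inequalities. They therefore exclude systems with a conservation law or a continuum of equilibria, such as closed compartmental models and consensus networks. The general theory of these critical systems assumes that the nonlinearities are increasing, and this paper removes that assumption. We begin with notation and with the earlier work.

For a vector $v$, we write $v\geq 0$ if all entries are nonnegative and $v\gg 0$ if all are positive. A matrix is Metzler if it is nonnegative off the diagonal, Hurwitz if its spectrum lies in the open left half plane, and Schur if its spectral radius is less than one. The graph of a Metzler matrix has an arc $j\to i$ whenever $i\neq j$ and the $(i,j)$ entry is positive. The matrix is irreducible if this graph is strongly connected, which includes the case of one node. A \emph{root} of a graph is a node from which every node can be reached. A map $f:\RR^n\to\RR^n$ is \emph{diagonal} if $f_i$ depends only on $x_i$, and we call $y_i=f_i(x_i)$ the \emph{outputs}. A diagonal map is \emph{admissible} if it is continuous and $\xi f_i(\xi)>0$ for $\xi\neq0$. Switching signals $\sigma$ are piecewise constant, with values in $\{1,\ldots,N\}$. Solutions are absolutely continuous, satisfy their differential equations almost everywhere, and need not be unique.

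The use of $\nu^T|x|$ as a Lyapunov function for $\dot x=Af(x)$ goes back to Persidskii \cite{Persid}, and linear L-K functionals for positive systems were developed in \cite{Haddad}. The switched system
\begin{equation}\label{eq:AM}
\dot x(t)=A^{(\sigma)}f(x(t))+B^{(\sigma)}f(x(t-\tau)),
\end{equation}
with $A^{(s)}$ Metzler and $B^{(s)}$ nonnegative, was studied in \cite{SunWang} and then by Aleksandrov and Mason \cite{AM}. The latter authors proved that the origin is globally asymptotically stable, for all admissible $f$, constant delays and switching signals, if some $\nu\gg0$ satisfies
\begin{equation}\label{eq:strict}
(A^{(s)}+B^{(r)})^T\nu\ll0,\qquad s,r=1,\ldots,N.
\end{equation}
They also treated coupled differential-difference, neutral and discrete-time systems. Later extensions to time-varying coefficients, such as \cite{SonNgoc,SonHong}, again concern stability of the origin. A notable feature of \cite{AM} is that $f$ need not be monotone. We ask whether this freedom survives when (\ref{eq:strict}) degenerates to an equality.

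For a single equation there is a classical positive answer. Cooke and Yorke \cite{CookeYorke} showed that every bounded solution of
\begin{equation}\label{eq:CY}
\dot x(t)=g(x(t-\tau))-g(x(t))
\end{equation}
converges, for any continuously differentiable $g$; see also \cite{KSY}. For networks, the typical critical system is
\begin{equation}\label{eq:typ}
\dot x_i(t)=\sum_{j=1}^n a_{ij}(t)\bigl(f_j(x_j(t-\tau_{ij}(t)))-f_i(x_i(t))\bigr),\qquad a_{ij}(t)\geq0.
\end{equation}
When the $f_i$ are linear or increasing, systems of this kind belong to the theory of compartmental models with pipes \cite{GyoriEller,CHHR} and of consensus under switching \cite{Moreau,LFM,MPA}. The consensus theorems rest on the fact that the largest recent output cannot rise and the smallest cannot fall.

That fact is false without monotonicity. For instance, let
\begin{equation}\label{eq:two}
\dot x_1=-\dot x_2=f_2(x_2)-f_1(x_1),\qquad x_2=-x_1 .
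\end{equation}
If $f_2(-\xi)=f_1(\xi)+1$ on a long interval, then $x_1$ crosses this interval at unit speed, and both outputs rise and fall with the arbitrary function $f_1$.

We know of two kinds of result for non-monotone networks. Passivity arguments \cite{ChopraSpong} show that differences of outputs tend to zero on connected balanced graphs with constant delays; they do not show that the outputs have a limit. Actual convergence is known for the undelayed, time-invariant system
\begin{equation}\label{eq:Pego}
\dot x_i=\sum_{j=1}^n\mu_j\bigl(g(x_j)-g(x_i)\bigr),\qquad \mu_j>0,
\end{equation}
which arises in the study of phase transitions \cite{Pego,HaleRaugel,ParkPego}. The proofs use its gradient structure and the differentiability of $g$. The question is delicate even here: Park and Pego \cite{ParkPego} showed that convergence can fail when there are infinitely many nodes and $g$ is a cubic polynomial.

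Our main result, Theorem \ref{thm:main}, is that the connectivity condition of the linear theory makes the outputs of every bounded solution of (\ref{eq:typ}) converge to a common limit, for all locally Lipschitz $f_i$ and all bounded weights and delays. No monotonicity, sector, symmetry or balance condition is imposed. In place of a Lyapunov function, the proof uses a combinatorial bound on the number of oscillations of the largest output. In Section \ref{sec:coup} we embed the functional of \cite{AM} in a larger family. For systems with a conservation law and constant delays, this gives convergence of the state for nonlinearities that are merely continuous, and leads to two necessary and sufficient conditions. Sections \ref{sec:neut} and \ref{sec:disc} deal with neutral and discrete-time systems.

\section{Switched Differential Systems with Time-Varying Delays}
\label{sec:swit}
We first allow the weights to be arbitrary bounded functions of time. The switched system (\ref{eq:AM}) is then treated as a special case, and we finish with examples that show the role of the hypotheses.

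\subsection{Time-Varying Weights}

Consider, for $t\geq t_0\geq0$, the system
\begin{equation}\label{eq:net}
\dot x_i(t)=\sum_{j=1}^n\sum_{r=1}^l a_{ijr}(t)\bigl(f_j(x_j(t-\tau_{ijr}(t)))-f_i(x_i(t))\bigr),\quad i=1,\ldots,n,
\end{equation}
with a continuous initial function. The weights $a_{ijr}$ and the delays $\tau_{ijr}$ are nonnegative and measurable. We put $a_{ij}=\sum_r a_{ijr}$ and assume throughout that there are constants $\beta>0$ and $\tau\geq0$ with
\begin{equation}\label{eq:bounds}
\sum_{j=1}^n a_{ij}(t)\leq\beta,\qquad \tau_{ijr}(t)\leq\tau .
\end{equation}
The following condition is the usual one in the monotone theory \cite{Moreau,LFM}.

\begin{definition}
The weights are uniformly rooted if there are $\alpha,T>0$ such that, for each $t\geq0$, the graph with an arc $j\to i$ whenever $\int_t^{t+T}a_{ij}\geq\alpha$ has a root. The root may depend on $t$.
\end{definition}

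\begin{theorem}\label{thm:main}
Consider (\ref{eq:net}) with uniformly rooted weights and locally Lipschitz $f_1,\ldots,f_n$. Let $x$ be a solution with $|x_i(t)|\leq R$ for all $i$ and $t\geq t_0-\tau$. Let $L$ bound both $|f_i|$ and the Lipschitz constants of the $f_i$ on $[-R,R]$.
\begin{enumerate}
\item[(i)] There is $c\in\RR$ such that $f_i(x_i(t))\to c$ for every $i$. If no $f_i$ is constant on an interval, then $x(t)$ converges to an equilibrium.
\item[(ii)] For each $\varepsilon>0$, the set of $t\geq t_0$ at which two outputs differ by more than $\varepsilon$ has measure at most $T^*$, where $T^*$ depends only on $\varepsilon$ and $n,\beta,\tau,\alpha,T,R,L$.
\end{enumerate}
Conversely, if the weights are not uniformly rooted, then even for $f(x)=x$ and $R=\varepsilon=1$ the measure in (ii) has no bound independent of $t_0$ and of the solution.
\end{theorem}

The proof uses three lemmas, in which $x$, $R$ and $L$ are as in the theorem. Define the continuous functions
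$$
M(t)=\max_i\max_{t-\tau\leq s\leq t}y_i(s),\qquad m(t)=\min_i\min_{t-\tau\leq s\leq t}y_i(s).
$$
From (\ref{eq:net}) and (\ref{eq:bounds}),
\begin{equation}\label{eq:ineq}
\beta\bigl(m(t)-f_i(x_i(t))\bigr)\leq\dot x_i(t)\leq\beta\bigl(M(t)-f_i(x_i(t))\bigr).
\end{equation}
Replacing $x$ by $-x$ and $f_i(\xi)$ by $-f_i(-\xi)$ preserves (\ref{eq:net}) and turns $M$ into $-m$. Thus each statement about $M$ has a counterpart for $m$.

The first lemma says that a point at which $f_i$ is at least as large as all recent outputs can be crossed in one direction only.

\begin{lemma}\label{lem:barrier}
Let $|\xi|\leq R$. On any time interval on which $M(t)\leq f_i(\xi)$, the function ${\rm sgn}(x_i(t)-\xi)\in\{-1,0,1\}$ is nonincreasing.
\end{lemma}

\textbf{Proof:}
Put $w=x_i-\xi$. By (\ref{eq:ineq}),
$$
\dot w\leq\beta\bigl(f_i(\xi)-f_i(x_i)\bigr)\leq\beta L|w|.
$$
While $w<0$, the function $e^{\beta Lt}w$ is nonincreasing, so $w$ cannot reach zero. While $w>0$, the function $e^{-\beta Lt}w$ is nonincreasing, so $w$ cannot have started from zero. \hfill$\Box$

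\medskip
The next lemma takes the place of the monotonicity of $M$. It needs no connectivity.

\begin{lemma}\label{lem:count}
Let $p<q$ and $t_0\leq s_0<s_1<\cdots<s_K$. Suppose that $M(s_k)\leq p$ for $0\leq k\leq K$, and that
$$
h_k=\max_{s_{k-1}\leq t\leq s_k}M(t)\geq q,\qquad 1\leq k\leq K.
$$
Then $K<2^{\,nLR/(q-p)}$.
\end{lemma}

\textbf{Proof:}
Fix $k$. Since $M(s_{k-1})$ and $M(s_k)$ are less than $h_k$, there are a node $i$ and a time $\theta_k\in(s_{k-1},s_k)$ with $y_i(\theta_k)=h_k$. Put $\xi_k=x_i(\theta_k)$, and let $U$ be the connected component of $\{\xi\in[-R,R]:f_i(\xi)>p\}$ that contains $\xi_k$. We call the pair $(i,U)$ the \emph{label} of $k$.

None of the points $x_i(s_j)$ belongs to $U$, because $y_i(s_j)\leq p$. Lemma \ref{lem:barrier}, applied on $[s_{k-1},s_k]$, gives $x_i(s_{k-1})\geq\xi_k\geq x_i(s_k)$. Hence
\begin{equation}\label{eq:pass}
x_i(s_{k-1})\ \mbox{lies above }U,\qquad x_i(s_k)\ \mbox{lies below }U.
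\end{equation}
In particular $f_i=p$ at both ends of $U$, so $U$ has length at least $2(q-p)/L$. Different components are disjoint. Therefore at most $nLR/(q-p)$ different labels occur.

Now take a block $\{a,a+1,\ldots,b\}$ of consecutive indices. Let $k$ be an index at which $h_k$ is largest in this block, and let $(i,U)$ be its label. Lemma \ref{lem:barrier} applies to $\xi_k$ on the whole of $[s_{a-1},s_b]$. It shows that $x_i(s_j)$ lies above $U$ for $a-1\leq j<k$ and below $U$ for $k\leq j\leq b$. By (\ref{eq:pass}), no other index in the block has the label $(i,U)$.

Thus every block contains a label that occurs in it exactly once. Deleting that index leaves two blocks, possibly empty, each with fewer labels. By induction, a block with at most $\ell$ labels has length at most $2(2^{\ell-1}-1)+1=2^\ell-1$. Applying this to $\{1,\ldots,K\}$ proves the lemma. \hfill$\Box$

\medskip
\textbf{Remark:} The last paragraph of the proof is the standard bound for a vertex ranking of a path; see \cite{IRV}.

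\medskip
By the oscillation of a function on an interval we mean the difference between its largest and smallest values there.

\begin{lemma}\label{lem:flat}
Let the weights be uniformly rooted and let $\varepsilon>0$. There is an integer $k\geq1$, depending only on $\varepsilon$ and $n,\beta,\tau,\alpha,T,R,L$, with the following property. If $t\geq t_0+k$, and both $M$ and $m$ have oscillation at most $1/k$ on $[t-k,t+k]$, then $M(t)-m(t)\leq\varepsilon$.
\end{lemma}

\textbf{Proof:}
Suppose not. For each $k$, choose weights $a^k$, delays, a nonlinearity $f^k$ and a solution $x^k$ that violate the claim, and translate time so that $t=0$. The $f^k_i$ are uniformly bounded and uniformly Lipschitz on $[-R,R]$, and $|\dot x_i^k|\leq2\beta L$ on $[-k,k]$. Along a subsequence, $f^k_i\to f_i$ uniformly on $[-R,R]$, and $x^k\to x$ uniformly on compact subsets of $\RR$. The functions $M$ and $m$ formed from these limits are constants $c_+$ and $c_-$ with $c_+-c_-\geq\varepsilon$. The inequalities (\ref{eq:ineq}) pass to the limit in integrated form.

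Every locally uniform limit of translates of $x$ has the same properties. These limits form a compact metric space on which translation acts as a continuous flow. By Birkhoff's theorem, such a flow has a minimal set, and each point of a minimal set is recurrent in both time directions \cite{NS}. We replace $x$ by such a point, and $x^k$ by suitable translates along a further subsequence. We may then assume that every value of $x$ is a limit point of $x(s)$ both as $s\to\infty$ and as $s\to-\infty$.

Let $I$ be the set of nodes $i$ such that $f_i(x_i(t))=c_+$ for some $t$. It is nonempty, since $M\equiv c_+$. Take such $i$ and $t$, and put $\xi=x_i(t)$. The proof of Lemma \ref{lem:barrier} used only (\ref{eq:ineq}), so $x_i\geq\xi$ before $t$ and $x_i\leq\xi$ after $t$. By recurrence, every value of $x_i$ is both at least $\xi$ and at most $\xi$. Hence $x_i$ is constant, and $y_i\equiv c_+$, for each $i\in I$.

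There is $\gamma>0$ such that $y_j\leq c_+-\gamma$ on $[-\tau,T]$ for all $j\notin I$. Write
$$
w_I^k=\sum_{i\in I}\sum_{j\notin I}a^k_{ij}
$$
for the total weight entering $I$. Integrating (\ref{eq:net}) and using (\ref{eq:bounds}), we get
$$
\sum_{i\in I}\bigl(x^k_i(T)-x^k_i(0)\bigr)\leq-\gamma\int_0^Tw^k_I(s)\,ds+o(1),\qquad k\to\infty.
$$
The left side tends to zero, so $\int_0^Tw_I^k\to0$.

In the same way, there is a nonempty set $J$ with $y_j\equiv c_-$ for $j\in J$ and $\int_0^Tw_J^k\to0$. The sets $I$ and $J$ are disjoint. A root of the graph of $a^k$ on $[0,T]$ lies outside one of them, so some arc enters that set. Thus $\int_0^T(w_I^k+w_J^k)\geq\alpha$ for all large $k$, a contradiction. \hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{thm:main}:}
If $\liminf M<p<q<\limsup M$, then the hypotheses of Lemma \ref{lem:count} hold with $K$ arbitrarily large, which is impossible. So $M$ converges, and so does $m$. By Lemma \ref{lem:flat} the two limits are equal, say to $c$. The function $f_i$ equals $c$ on $[\liminf x_i,\limsup x_i]$, and (i) follows.

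For (ii), take $k$ from Lemma \ref{lem:flat} and cover $[-L,L]$ by finitely many adjacent cells $[p,q]$ of length $1/(2k)$. If $M$ has oscillation greater than $1/k$ on an interval, then for one of these cells the interval contains a time with $M\leq p$ and a time with $M\geq q$. Suppose that $2K+1$ disjoint intervals correspond to the same cell. Choosing a time with $M\leq p$ in the first, third, and so on, we obtain the situation of Lemma \ref{lem:count}. Hence the number of disjoint intervals on which $M$ or $m$ has oscillation greater than $1/k$ is at most some $K^*=K^*(n,L,R,k)$.

By Lemma \ref{lem:flat}, the set $\{t\geq t_0+k:M(t)-m(t)>\varepsilon\}$ therefore contains at most $K^*$ points at mutual distances greater than $2k$. It can be covered by $K^*$ intervals of length $4k$, and we may take $T^*=k+4kK^*$.

Finally, suppose that the weights are not uniformly rooted. Let $\alpha=1/(8n^2)$ and let $T$ be arbitrary. On some interval $[t_0,t_0+T]$ the graph has no root, so there are disjoint nonempty sets $I$ and $J$ that no arc enters. The integrals of $w_I$ and $w_J$ over this interval are at most $1/8$. Take $f(x)=x$, with constant initial data equal to $1$ on $I$, to $-1$ on $J$ and to $0$ elsewhere. The comparison principle for linear positive systems gives $|x_i|\leq1$ for all $i$, and
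$$
x_i(t)\geq1-2\int_{t_0}^tw_I\quad(i\in I),\qquad x_j(t)\leq-1+2\int_{t_0}^tw_J\quad(j\in J).
$$
Two outputs thus differ by at least $3/2$ throughout an interval of length $T$. \hfill$\Box$

\medskip
\textbf{Remark:} All solutions are bounded if $f_i(\xi)\to\pm\infty$ as $\xi\to\pm\infty$ for every $i$. Indeed, let the initial data lie in $[-\rho,\rho]$, choose $c>\max_i\sup_{\xi\leq\rho}f_i(\xi)$, and let $\xi_i>\rho$ be the least point with $f_i(\xi_i)=c$. Until some $x_i$ reaches $\xi_i$ we have $M\leq c$, so by Lemma \ref{lem:barrier} none ever does. The lower bound is symmetric.

\textbf{Remark:} Part (ii) cannot be replaced by a uniform rate of convergence. Any locally Lipschitz scalar equation can be written in the form (\ref{eq:two}), and a solution may leave an unstable equilibrium arbitrarily late.

\textbf{Remark:} Since the weights are only measurable, they may depend on the solution. For example, part (i) applies to $\dot x=F(f(x))$ if $F$ is continuously differentiable and vanishes whenever its arguments are equal, its Jacobian is Metzler, and $\partial F_i/\partial y_j>0$ on the arcs of a fixed graph with a root. One takes for $a_{ij}$, $j\neq i$, the mean of $\partial F_i/\partial y_j$ on the segment from $(y_i,\ldots,y_i)$ to $y$.

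\subsection{Arbitrary Switching}

For the system (\ref{eq:AM}), the theorem reduces to a rank test on the individual subsystems.

\begin{corollary}\label{cor:rank}
Let $A^{(s)}$ be Metzler and $B^{(s)}$ nonnegative, and assume that some $v\gg0$ satisfies
\begin{equation}\label{eq:right}
(A^{(s)}+B^{(s)})v=0,\qquad s=1,\ldots,N.
\end{equation}
Then the following are equivalent.
\begin{enumerate}
\item[(a)] Each $A^{(s)}+B^{(s)}$ has rank $n-1$.
\item[(b)] For every locally Lipschitz diagonal $f$, every switching signal and every bounded measurable delay $\tau(t)$, the output $f(x(t))$ of each bounded solution of (\ref{eq:AM}) converges to a multiple of $v$.
\end{enumerate}
\end{corollary}

\textbf{Proof:}
By (\ref{eq:right}), the system has the form (\ref{eq:net}) with nonlinearities $f_i/v_i$, undelayed weights $a_{ij}^{(\sigma)}v_j$ for $j\neq i$, and delayed weights $b^{(\sigma)}_{ij}v_j$. A Metzler matrix with zero row sums has rank $n-1$ exactly when its graph has a root \cite{RenBeard}. In each interval of length one, some subsystem is active for a total time of at least $1/N$. Hence (a) makes the weights uniformly rooted, and (b) follows from Theorem \ref{thm:main}.

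If (a) fails, some $A^{(s)}+B^{(s)}$ has a null vector that is not a multiple of $v$. This vector is a constant solution for $f(x)=x$ and $\sigma\equiv s$. \hfill$\Box$

\subsection{Limits of the Result}

In the following examples there are no delays, and weights that are not mentioned are zero. The first shows that continuity of $f$ is not enough in Theorem \ref{thm:main}.

\begin{example}\label{ex:cont}
Let $f_1(\xi)=-f_2(\xi)=\arcsin\xi$ on $[-1,1]$. For $|t|\leq\pi/2$, put
$$
x_1(t)=\sin t,\qquad x_2(t)=-\sin\bigl(t+\tfrac12\cos t\bigr),
$$
and extend by $x(t+\pi)=-x(t)$. This periodic function solves (\ref{eq:net}) with $a_{12}=2$ and the $\pi$-periodic weight
$$
a_{21}(t)=(2-\sin t)\,\frac{\cos(t+\frac12\cos t)}{\cos t},\qquad|t|<\pi/2.
$$
The weight $a_{21}$ is positive, with limits $9/2$ and $1/2$ at the ends of the interval. It is therefore bounded above and away from zero.
\end{example}

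The second example shows that the state may fail to converge when some $f_i$ is constant on an interval.

\begin{example}\label{ex:flat}
Let $a_{12}=a_{21}=a_{31}=1$, and take the locally Lipschitz functions
$$
f_1(\xi)=\xi^2\cos(1/\xi),\qquad f_2(\xi)=f_1(\xi)-\xi^4,\qquad f_3(\xi)=0.
$$
Then $x_1=-x_2=(1+3t)^{-1/3}$, $x_3=\sin(1/x_1)$ is a bounded solution without a limit.
\end{example}

For linear systems with symmetric weights, uniformity in time is not needed: all solutions converge, and $x_i$ and $x_j$ have the same limit whenever $\int^\infty a_{ij}=\infty$ \cite{HT}. This result does not survive the loss of monotonicity.

\begin{example}\label{ex:sym}
Let $f_1(\xi)=\xi$, $f_2(\xi)=-\xi$, $f_3=1$ and $f_4=-1$. Put $\phi(t)=(1-t^{-2})\sin\log t$ and $\psi=\phi+\dot\phi$. Then
$$
\psi=(1-t^{-2})\sin\log t+t^{-1}\cos\log t+O(t^{-3}),
$$
$$
\ddot\phi=-t^{-2}(\sin\log t+\cos\log t)+O(t^{-4}).
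$$
Hence $1-|\psi|\geq t^{-2}/3$ for large $t$, and the symmetric weights
$$
a_{12}=a_{21}=1,\quad a_{23}=a_{32}=\frac{\max(-\ddot\phi,0)}{1-\psi},\quad a_{24}=a_{42}=\frac{\max(\ddot\phi,0)}{1+\psi}
$$
are bounded there. There is a solution with $x_1=\phi$ and $x_2=-\psi$. It is bounded, because $|\dot x_3|,|\dot x_4|\leq|\ddot\phi|$, and its first output has no limit. On a unit interval starting at a time with $\sin\log t=1$ we have $1-\psi=O(t^{-2})$, so $a_{23}$ is bounded away from zero on all such intervals. Thus $\int^\infty a_{23}=\infty$, and similarly $\int^\infty a_{24}=\infty$.
\end{example}

\section{Coupled Differential and Difference Systems}
\label{sec:coup}
We now show that a conservation law removes the difficulties seen in Examples \ref{ex:cont} and \ref{ex:flat}. Following \cite{AM}, we work with coupled differential-difference systems, which include retarded systems with several delays. The delays $\tau_1,\ldots,\tau_d\geq0$ are now constant, and $z^\tau(t)$ denotes the vector with entries $z_k(t-\tau_k)$.

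\subsection{Switched Systems}

Consider
\begin{equation}\label{eq:coup}
\begin{aligned}
\dot x(t)&=A^{(\sigma)}f(x(t))+B^{(\sigma)}z^\tau(t)+u^x(t),\\
z(t)&=Cf(x(t))+Dz^\tau(t)+u^z(t),
\end{aligned}
\end{equation}
where $x\in\RR^n$, and $z\in\RR^d$ is measurable and locally bounded. The case $d=0$ is allowed. Throughout this section, $A^{(s)}$ is Metzler, $B^{(s)},C,D$ are nonnegative and $D$ is Schur. The input $u=(u^x,u^z)\in\RR^{n+d}$ is nonnegative, bounded and integrable, and tends to zero. It will be needed for reducible systems.

Since $(I-D)^{-1}$ is nonnegative, a locally bounded solution of $\zeta=D\zeta^\tau+g$ is bounded if $g$ is bounded, and tends to zero if in addition $g$ does. To see this, take componentwise suprema and upper limits of $|\zeta|$. In particular, $z$ is bounded whenever $x$ is. Define the Metzler matrices
$$
P^{(s)}=\begin{pmatrix}A^{(s)}&B^{(s)}\\ C&D-I\end{pmatrix}.
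$$

\begin{theorem}\label{thm:coup}
Assume that each $P^{(s)}$ is irreducible, and that there are $\nu,v\gg0$ in $\RR^{n+d}$ with
\begin{equation}\label{eq:null}
(P^{(s)})^T\nu=0,\qquad P^{(s)}v=0,\qquad s=1,\ldots,N.
\end{equation}
Let $f$ be any continuous diagonal map and $\sigma$ any switching signal. If a solution of (\ref{eq:coup}) has $x$ bounded, then $x(t)$ converges, and $(f(x(t)),z(t))$ tends to a multiple of $v$.
\end{theorem}

\textbf{Proof:}
Let $q(t)$ and $p(t)$ be the vectors $(y,z)$ and $(y,z^\tau)$, divided entrywise by $v$. Thus $p_i=q_i$ for $i\leq n$. Let $Q^{(s)}$ be the nonnegative matrix obtained from $P^{(s)}$ by setting the diagonal of $A^{(s)}$ to zero and replacing $D-I$ by $D$. Put $\kappa_{ij}(t)=\nu_iQ^{(\sigma(t))}_{ij}v_j$. By (\ref{eq:null}), the $i$th row sum of $\kappa$ equals its $i$th column sum, and both equal $\nu_iv_i$ when $i>n$. The system becomes
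\begin{equation}\label{eq:kappa}
\sum_j\kappa_{ij}(p_j-q_i)+\nu_iu_i=
\begin{cases}\nu_i\dot x_i,& i\leq n,\\ 0,& i>n.\end{cases}
\end{equation}

For a convex function $\eta$ on $\RR$, with a chosen subgradient $\eta'$, consider the L-K functional
\begin{equation}\label{eq:LK}
V_\eta=\sum_{i\leq n}\nu_i\int_0^{x_i(t)}\eta'\Bigl(\frac{f_i(\xi)}{v_i}\Bigr)d\xi+\sum_{i>n}\nu_iv_i\int_{t-\tau_{i-n}}^t\eta(q_i(\theta))\,d\theta .
\end{equation}
It is bounded along our solution. The integrands in the first sum are locally bounded Borel functions, so the chain rule holds almost everywhere. The equality of row and column sums gives
$$
\sum_{i>n}\nu_iv_i\bigl(\eta(q_i)-\eta(p_i)\bigr)=\sum_{i,j}\kappa_{ij}\bigl(\eta(q_i)-\eta(p_j)\bigr).
$$
Multiplying (\ref{eq:kappa}) by $\eta'(q_i)$ and summing over all $i$, we therefore obtain
\begin{equation}\label{eq:diss}
\dot V_\eta=-\sum_{i,j}\kappa_{ij}\,\Delta(p_j,q_i)+\sum_i\nu_i\eta'(q_i)u_i,
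\end{equation}
where $\Delta(a,b)=\eta(a)-\eta(b)-\eta'(b)(a-b)\geq0$. We use three choices of $\eta$.

First take $\eta(a)=a^2/2$. Then (\ref{eq:diss}) gives
\begin{equation}\label{eq:L2}
\int_0^\infty\sum_{i,j}\kappa_{ij}(p_j-q_i)^2\,dt<\infty.
\end{equation}
By (\ref{eq:kappa}), $\dot x-u^x$ is square integrable. Hence $x$ is slowly varying, in the sense that $x(t+\theta)-x(t)\to0$ uniformly for bounded $\theta$. By uniform continuity, so is $y$. The function $\zeta=z-(I-D)^{-1}Cy$ then satisfies $\zeta=D\zeta^\tau+o(1)$, and so tends to zero. It follows that $q$ is slowly varying and that $p-q\to0$. Now (\ref{eq:L2}) implies
$$
\sum_{i,j}\bigl(q_j(t)-q_i(t)\bigr)^2\int_t^{t+1}\kappa_{ij}(\theta)\,d\theta\to0.
$$
Some subsystem is active on $[t,t+1]$ for a total time of at least $1/N$, and it is irreducible. Hence $q_i-q_j\to0$ for all $i,j$.

Next we show that $q_1$ converges. Suppose that $\liminf q_1<b<\limsup q_1$, and take $\eta(a)=\frac12\max(b-a,0)^2$. As $\eta'\leq0$ and $u\geq0$, every term on the right of (\ref{eq:diss}) is nonpositive. Choose $t_k\to\infty$ with $q_1(t_k)\to\limsup q_1$ and $x(t_k)\to x^*$. Then $f_i(x_i^*)/v_i>b$ for every $i$, so the first sum in (\ref{eq:LK}) is constant in a neighbourhood of $x^*$. The second sum vanishes at $t_k$ for large $k$, because all entries of $q$ exceed $b$ on the preceding delay interval.

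Thus the nonincreasing function $V_\eta$ takes the same value at all late $t_k$. It is therefore constant from some time on, and from then on each term in (\ref{eq:diss}) vanishes almost everywhere. If $q_1<b$, then $\eta'(q_1)<0$, and $\Delta(a,q_1)>0$ for $a\neq q_1$. By (\ref{eq:kappa}), $\dot x_1=0$ at almost all late times with $q_1<b$. Once $q_1$ is below $b$, it thus remains constant for ever. This contradicts $\limsup q_1>b$. Hence all entries of $q$ tend to one limit $c$.

Finally take $\eta(a)=|a-c|$, with $\eta'(c)=0$. Then $\Delta(a,c)=|a-c|$, so (\ref{eq:kappa}) and (\ref{eq:diss}) give
$$
\int_{\{t\,:\,q_i(t)=c\}}|\dot x_i(t)|\,dt<\infty,\qquad i\leq n.
$$
If $\liminf x_i<\limsup x_i$, then $f_i/v_i=c$ between these numbers, and $x_i$ crosses a fixed subinterval infinitely often. The integral would then be infinite. So $x_i$ converges. \hfill$\Box$

\medskip
\textbf{Remark:} For admissible $f$ and $\eta(a)=|a|$, (\ref{eq:LK}) is the linear L-K functional of \cite{AM}. The use of a whole family of convex functions is familiar from entropy methods, and terms like the first sum appear in \cite{NCP}. The first step above is a passivity argument, as in \cite{ChopraSpong}. The additional point is that a truncated functional is locally constant near a highest limit point, so that it stops decreasing in finite time. The theorem shows in particular that bounded solutions of (\ref{eq:CY}) and (\ref{eq:Pego}) converge for every continuous $g$.

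\medskip
For irreducible subsystems, we can now settle the case of equality in (\ref{eq:strict}).

\begin{corollary}\label{cor:AM}
Consider (\ref{eq:AM}). Assume that each $A^{(s)}+B^{(s)}$ is irreducible, and that some $\nu\gg0$ satisfies $(A^{(s)}+B^{(r)})^T\nu=0$ for all $s,r$. Then all solutions converge, for every admissible $f$, constant delay $\tau\geq0$ and switching signal, if and only if (\ref{eq:right}) holds for some $v\gg0$.
\end{corollary}

\textbf{Proof:}
Assume (\ref{eq:right}). The vector $\mu=(B^{(s)})^T\nu=-(A^{(s)})^T\nu$ does not depend on $s$. If $\mu_k=0$, then the $k$th column of every $B^{(s)}$ is zero; if $\mu_k>0$, it is nonzero for every $s$. Introduce $z_k=f_k(x_k)$ for the indices with $\mu_k>0$. This gives a system (\ref{eq:coup}) with $D=0$, $u=0$ and irreducible $P^{(s)}$. Its left null vector consists of $\nu$ and the positive entries of $\mu$, and its right null vector is $(v,Cv)$. By (\ref{eq:diss}) with $\eta(a)=|a|$, the quantity $\nu^T|x|$ is bounded along every solution, and Theorem \ref{thm:coup} applies.

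Conversely, take $f(x)=x$, $\tau=0$, $x(0)\gg0$ and a periodic signal that uses every subsystem. The limit $v\geq0$ of the solution is nonzero, because $\nu^Tx$ is constant. Integrating over the intervals on which $\sigma=s$ gives (\ref{eq:right}), and irreducibility gives $v\gg0$. \hfill$\Box$

\subsection{Nonswitched Systems}

Let $N=1$ and $u=0$, and put
$$
H=A+B(I-D)^{-1}C.
$$
For a single delay, Corollary 3.1 of \cite{AM} states that the origin is globally asymptotically stable, for all admissible $f$ and all values of the delay, exactly when $H$ is Hurwitz. Equivalently, $H^T\nu\ll0$ for some $\nu\gg0$. The non-strict inequality turns out to characterise convergence, and no irreducibility is needed.

\begin{theorem}\label{thm:iff}
Consider (\ref{eq:coup}) with $N=1$, $u=0$ and any fixed delays. The following are equivalent.
\begin{enumerate}
\item[(a)] For every admissible $f$, every nonnegative solution converges.
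\item[(b)] For every admissible $f$, every nonnegative solution is bounded.
\item[(c)] There is $\nu\gg0$ with $H^T\nu\leq0$.
\end{enumerate}
\end{theorem}

\textbf{Proof:}
Clearly (a) implies (b). Suppose that (c) fails. By Farkas' lemma there is $w\geq0$ with $Hw\geq0$ and $Hw\neq0$. If $w_i=0<(Hw)_i$, we can increase $w_i$ slightly and keep these properties, since $H$ is Metzler. After at most $n$ such changes, $w_i=0$ implies $(Hw)_i=0$. If $w_i>0$, let $x_i(0)=1$ and choose an admissible $f_i$ equal to $w_i$ on $[1,\infty)$. Otherwise let $x_i(0)=0$ and $f_i(\xi)=\xi$. Then
$$
x(t)=x(0)+tHw,\qquad z(t)=(I-D)^{-1}Cw
$$
is an unbounded nonnegative solution. So (b) implies (c).

Now assume (c), and put $\mu=(I-D^T)^{-1}B^T\nu\geq0$ and $\omega=(\nu,\mu)$. Then $P^T\omega=(H^T\nu,0)\leq0$. The functional
\begin{equation}\label{eq:lin}
\nu^Tx(t)+\sum_k\mu_k\int_{t-\tau_k}^tz_k(\theta)\,d\theta
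\end{equation}
has derivative $\omega^TP(y,z^\tau)\leq0$ along nonnegative solutions, so these are bounded. It suffices to prove that $x$ converges, as the convergence of $z$ then follows.

If $\mu_k=0$, the identity $\mu=B^T\nu+D^T\mu$ shows that $z_k$ enters neither the equation for $x$ nor the equation for any $z_j$ with $\mu_j>0$. We discard such variables, and so may assume that $\omega\gg0$.

Let $K$ be a strongly connected component of the graph of $P$. Then $P_{KK}^T\omega_K\leq0$. If equality holds, we call $K$ closed; in this case $P^T\omega\leq0$ shows that no arc leaves $K$. Otherwise $P_{KK}$ is Hurwitz, by the Perron-Frobenius theorem.

Let $S$ be the union of the components that are not closed. The variables in $S$ form an autonomous subsystem, and $P_{SS}$ is Hurwitz. Choose $\omega'\gg0$ with $P_{SS}^T\omega'\ll0$. The functional (\ref{eq:lin}) for this subsystem, with weights $\omega'$, shows that $(y,z^\tau)_S$ is integrable. The outputs are uniformly continuous, so those in $S$ tend to zero. As $f$ is admissible and $x$ is bounded, the states $x_i$ in $S$ tend to zero as well, and so do the $z_k$ in $S$.

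Let $K$ be closed. The irreducible matrix $P_{KK}$ has a positive left null vector, and hence also a positive right null vector. The set $K$ contains at least one $x$-variable, because every principal submatrix of $D$ is Schur. The variables in $K$ satisfy a system (\ref{eq:coup}) with input $P_{KS}(y,z^\tau)_S$. This input is nonnegative, bounded and integrable, and tends to zero. Theorem \ref{thm:coup} now gives convergence on $K$, and (a) follows. \hfill$\Box$

\medskip
\textbf{Remark:} The sign of the input matters. The first two nodes of Example \ref{ex:sym} form a conservative system with the integrable input $-\ddot\phi$, and they do not converge.

\section{Systems of Neutral Type}
\label{sec:neut}
Consider the neutral system
\begin{equation}\label{eq:neut}
\dot x(t)-D\dot x(t-\tau)=Af(x(t))+Gf(x(t-\tau)),
\end{equation}
with a constant delay $\tau>0$. As in \cite{AM}, we relate it to a coupled system.

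\begin{corollary}\label{cor:neut}
Let $A$ be Metzler, let $D$ and $DA+G$ be nonnegative, and let $D$ be Schur. Assume that $(A+G)v=0$ for some $v\gg0$, and that
$$
P=\begin{pmatrix}A&I\\ DA+G&D-I\end{pmatrix}
$$
is irreducible. Then, for every continuous diagonal $f$, each bounded solution of (\ref{eq:neut}) with a Lipschitz initial function converges.
\end{corollary}

\textbf{Proof:}
By the method of steps, $x$ is locally Lipschitz. After a change on a null set, $z=D\dot x+Gf(x)$ is locally bounded and satisfies
$$
\dot x(t)=Af(x(t))+z(t-\tau),\qquad z(t)=(DA+G)f(x(t))+Dz(t-\tau).
$$
The vector $(v,-Av)$ is a null vector of $P$. It is nonnegative, since $-Av=(I-D)^{-1}(DA+G)v$. By the Perron-Frobenius theorem, $P$ has positive left and right null vectors, and Theorem \ref{thm:coup} applies. \hfill$\Box$

\medskip
\textbf{Remark:} The hypotheses hold for the scalar equation with $A=-1$, $G=1$ and $0\leq D<1$. For odd power nonlinearities, convergence in this case was conjectured by Haddock and proved by Wu \cite{Wu}. For bounded solutions with Lipschitz initial data, the corollary allows any continuous nonlinearity.

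\section{Switched Difference Systems with Time-Delay}
\label{sec:disc}
The argument of Section \ref{sec:swit} also works in discrete time. Consider
\begin{equation}\label{eq:disc}
x_i(k+1)=x_i(k)+\sum_{j=1}^n\sum_{r=0}^{\tau}a_{ijr}(k)\bigl(f_j(x_j(k-r))-f_i(x_i(k))\bigr),
\end{equation}
where $a_{ijr}\geq0$ and $\sum_{j,r}a_{ijr}(k)\leq\beta$. Uniformly rooted weights are defined as before, with sums in place of integrals.

\begin{theorem}\label{thm:disc}
Let the weights be uniformly rooted. Assume that each $f_i$ is continuous and that $g_i(\xi)=\xi-\beta f_i(\xi)$ is strictly increasing. Then the outputs of every bounded solution of (\ref{eq:disc}) converge to a common limit.
\end{theorem}

\textbf{Proof:}
Define $M$ and $m$ as before, using integer times. The inequalities (\ref{eq:ineq}) hold with $x_i(k+1)-x_i(k)$ in place of $\dot x_i$. If $M(k)\leq f_i(\xi)$, they give
$$
x_i(k+1)-\xi\leq g_i(x_i(k))-g_i(\xi).
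$$
So the conclusion of Lemma \ref{lem:barrier} holds. In the proof of Lemma \ref{lem:count}, the only other use of the Lipschitz condition was to bound the length of $U$ from below. Uniform continuity on $[-R,R]$ also gives such a bound. Hence $M$ and $m$ have limits $c_+$ and $c_-$.

The pointwise limits of translates $x(k_j+\cdot)$ with $k_j\to\infty$ form a compact shift-invariant set of two-sided sequences. Each of them has $M\equiv c_+$ and $m\equiv c_-$ and satisfies the discrete form of (\ref{eq:ineq}), and one of them is recurrent in both directions. If $c_+>c_-$, the last three paragraphs of the proof of Lemma \ref{lem:flat}, with sums in place of integrals, give a contradiction. \hfill$\Box$

\medskip
\textbf{Remark:} The condition on $g_i$ restricts only the positive slopes of $f_i$. It cannot be relaxed to ``nondecreasing'': two linear nodes with $a_{12}=a_{21}=\beta=1$ and no delay exchange their values at every step.

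\section{Conclusions}
\label{sec:conc}
We have shown that the uniform connectivity condition of linear consensus theory forces the outputs of bounded solutions to a common limit for all locally Lipschitz nonlinearities, with bounded time-varying weights and delays. For constant delays and irreducible subsystems that share a conservation law and a positive null vector, continuity is enough and the state converges. For nonswitched positive systems, the non-strict form of the linear L-K inequality is exactly the condition for all nonnegative solutions to converge for all admissible nonlinearities. We do not know whether the exponential bound in Lemma \ref{lem:count} can be improved, or how far the results extend to unbounded delays.

\end{document}
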